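# Gradient Descent Attains the Super-Approximation Rates of Deep and Nested ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that the super-approximation rates of ReLU networks can be reached by training. A standard network with $\mathcal O(n)$ parameters approximates $\beta$-Hölder functions on $[0,1]^d$ with error $\mathcal O(n^{-2\beta/d})$, and a nested network (NestNet) of height $s$ is known to reach $\mathcal O(n^{-(s+1)\beta/d})$ for $\beta\le1$. The existing proofs write the target into the digits of the weights by hand, and no continuous choice of weights can beat $n^{-\beta/d}$. For every $\beta>0$ and $s\ge1$, we construct an architecture with $\mathcal O(n)$ parameters and a random initialization, both independent of the target, from which gradient descent on the squared loss attains the optimal error $\mathcal O(n^{-(s+1)\beta/d})$. All parameters are trained with a common step size. Every sufficiently small step size works, as does stochastic gradient descent, and a step-decay schedule needs only $\mathcal O(n^s\log n)$ iterations. The case $s=1$ covers standard fully connected networks. With noisy labels the trained network is minimax optimal, and polylogarithmically many parameters suffice if the height may grow.

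## 1 Introduction

In this paper, we ask whether the super-approximation power of ReLU networks is accessible to gradient descent.

Classical methods with $n$ parameters approximate $\beta$-Hölder functions on $[0,1]^d$ with an error of order $n^{-\beta/d}$. Deep ReLU networks double the exponent [9, 13, 17, 19]. Shen, Yang, and Zhang [12] went further by introducing NestNets, whose activation functions are themselves networks. For $\beta\le 1$, height $s$ multiplies the exponent by $s+1$.

These are existence results. Each proof quantizes the target and stores the bits in a few weights. The authors of [12] left the optimization of NestNets to future work, and the same question arises for standard networks. There is a serious obstacle: a method whose $n$ parameters depend continuously on the target has worst-case error at least of order $n^{-\beta/d}$ [5]. Small-step gradient descent looks like such a method. To succeed, it must bring about $n^s$ bits of the target into each parameter.

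We show that it can. Table 1 gives a comparison.

**Table 1.** Errors for $\beta$-Hölder targets with $\mathcal O(n)$ parameters.

| model | error | parameters found by | reference |
|---|---|---|---|
| arbitrary | at best $n^{-\beta/d}$ | a continuous rule | [5] |
| standard network | $n^{-2\beta/d}$ | encoding the target | [13, 17] |
| NestNet of height $s$, $\beta\le1$ | $n^{-(s+1)\beta/d}$ | encoding the target | [12] |
| standard network | $n^{-2\beta/d}$ | gradient descent | this paper |
| NestNet of height $s$, all $\beta$ | $n^{-(s+1)\beta/d}$ | gradient descent | this paper |

Our contributions are as follows. First, gradient descent attains the optimal rate for every height and smoothness, from an optimal number of samples (Theorem 2.1). Second, polylogarithmically many parameters suffice when the height grows (Corollary 2.2). Third, with noisy labels the trained network attains the minimax rate (Theorem 2.3). The initialization is specially designed, and we make no claim about the Gaussian initializations used in practice.

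Section 2 states the results, sketches the proof, and discusses related work. Section 3 concludes. The appendix contains complete proofs.

## 2 Main results and related work

### 2.1 Main results

Fix $d\in\mathbb N^+$ and $\beta>0$, and put $r=\lceil\beta\rceil-1$. Let $\mathcal H^\beta$ consist of the functions on $[0,1]^d$ whose derivatives of order at most $r$ are bounded by $1$ and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $1$. The letter $C$ denotes constants depending only on $d$ and $\beta$.

Following [12], a NestNet of height $s$ has the form
$$\phi_\theta=\mathcal L_k\circ\vec g_k\circ\cdots\circ\mathcal L_1\circ\vec g_1\circ\mathcal L_0 .$$
The $\mathcal L_i$ are affine. Each entry of $\vec g_i$ is the ReLU $\sigma$ or a univariate NestNet of lower height, so height $1$ means a standard fully connected network. The vector $\theta$ lists every entry of every matrix and bias, including those inside the activations. A shared activation is counted once. **All coordinates of $\theta$ are trained.**

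Let $X$ be the grid of centers of the $m=2^{Jd}$ dyadic cubes of side $2^{-J}$. Given labels $y(x)$ on $X$ and at the origin, the loss is
$$\mathcal R(\theta)=\frac1{2m}\sum_{x\in X\cup\{0\}}\big(\phi_\theta(x)-y(x)\big)^2 .$$
Gradient descent is the iteration $\theta_{k+1}=\theta_k-\eta_k\nabla\mathcal R(\theta_k)$. The gradient is computed by backpropagation, with any convention $\sigma'(0)\in[0,1]$.

A *training scheme* consists of an architecture, an axis-parallel box with nonempty interior in its parameter space, numbers $\bar\eta,\tau>0$, and a finite list of step sizes called the *fast schedule*. A *run* draws $\theta_0$ uniformly from the box and returns the last iterate of any one of the following procedures:

- **(a)** gradient descent with any prescribed step sizes $0<\eta_k\le\bar\eta$ whose sum lies in $[\tau,2\tau]$;
- **(b)** gradient descent with the fast schedule;
- **(c)** stochastic gradient descent with step sizes as in (a), using at each step the unbiased gradient estimate from one uniformly chosen training point.

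**Theorem 2.1.** *Given integers $n\ge2$, $s\ge1$ and $\delta\in(0,1)$, there exist a grid with $m\le Cn^{s+1}$ points, a training scheme of height $s$ with at most $Cs^Cn$ parameters, and a set $\Omega$ of measure at most $\delta$ with the following property. For every $f\in\mathcal H^\beta$, a run on the labels $y(x)=f(x)$ returns, with probability at least $1-\delta$, a network $\phi$ such that*
$$|\phi-f|\le Cn^{-(s+1)\beta/d}\ \text{ on }[0,1]^d\setminus\Omega,\qquad |\phi|\le C\ \text{ on }[0,1]^d .$$
*The fast schedule has at most $Csn^s\log(n/\delta)$ steps.*

For $p\in[1,\infty)$, taking $\delta\le n^{-p(s+1)\beta/d}$ gives
$$\|\phi-f\|_{L^p([0,1]^d)}\le Cn^{-(s+1)\beta/d}.$$
The fast schedule simply divides the step size by $4$ at regular intervals. In case (a), the event of success in our proof does not depend on the step sizes. The bound therefore also holds for the gradient flows obtained as limits of vanishing steps.

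For fixed $s$, a standard argument shows that no method of choosing the parameters does better. A height-$s$ architecture with $P$ parameters is evaluated with $\mathcal O(P^s)$ arithmetic operations and comparisons. A class with $P$ real parameters evaluated in $T$ such operations has VC dimension $\mathcal O(PT)$ [7]. A translation-invariant class of VC dimension $D$ has worst-case $L^p$ error at least of order $D^{-\beta/d}$ on $\mathcal H^\beta$ [13, Theorem 5]. The sample size is optimal too, since $\mathcal H^\beta$ contains a sum of bumps that vanishes at the training points and has norm of order $m^{-\beta/d}$.

Taking $n=2$ and letting $s$ grow gives the following corollary.

**Corollary 2.2.** *For $\varepsilon\in(0,1/2)$ and $p\in[1,\infty)$, there is a training scheme with at most $C\log^C(1/\varepsilon)$ parameters whose runs learn each $f\in\mathcal H^\beta$ to $L^p$ error $\varepsilon$ with probability at least $1-\varepsilon$.*

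Next, we allow noise.

**Theorem 2.3.** *For every $s\ge1$ and all sufficiently large $m=2^{Jd}$, there is a training scheme of height $s$ with at most*
$$Cs^C\big(m^{d/(2\beta+d)}\log\log m\big)^{1/(s+1)}$$
*parameters and the following property. If $f\in\mathcal H^\beta$ and the errors $y(x)-f(x)$ are independent standard Gaussians, then with probability at least $1-1/m$ a run returns a network with*
$$\|\phi-f\|_{L^2([0,1]^d)}^2\le Cm^{-2\beta/(2\beta+d)} .$$

This is the minimax rate [14], with no logarithmic loss.

### 2.2 Sketch of proving Theorem 2.1

We expand the data in an orthogonal multiwavelet basis. The loss becomes a sum of about $n^{s+1}$ squares, one for each coefficient. There are three main steps.

1. **One weight fits many coefficients.** Let $\Lambda$ be the triangle wave. A weight $z$ represents the coefficients $\Lambda(R^jz+\omega)$, $j=1,\dots,B$. Nesting realizes the required $2^{\mathcal O(n^s)}$ oscillations with $\mathcal O(n)$ parameters. Every local minimum of a single term $(\Lambda(R^jz+\omega)-b_j)^2$ is a zero, and descending to it changes the earlier coefficients by only $\mathcal O(1/R)$. Hence descent fits all the terms if it meets them in order of increasing frequency. The random phase $\omega$ keeps it away from the local maxima.

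2. **Descent supplies the order.** The initial network has a narrow, tall spike at the origin. Fitting the label there moves one weight $t$ at an almost constant speed. The network reads $t$ as a clock that decides which coefficients appear in its output. At the end all of them appear and the spike collapses.

3. **The other weights barely move.** Rescaling a ReLU neuron preserves the network function but changes the gradient dynamics. A suitable rescaling makes all the remaining parameters arbitrarily slow.

### 2.3 Related work

#### Discussion from an approximation perspective

The rates in [9, 12, 13, 17, 19] rest on bit extraction [4]. We instead use a curve that is nearly space-filling, in the spirit of Schoenberg's curve [11]. It is implemented by Telgarsky's iterated tent map [15], nested as in [12]. Our basis is a discrete version of Alpert's multiwavelets [3].

Super-approximation requires high precision [10, 13]: by metric entropy, our rate needs on the order of $n^s$ bits per parameter. Training does not remove this cost, and our theorems concern exact arithmetic.

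#### Discussion from an optimization perspective

The closest work is Yarotsky's [18]. He constructs an abstract two-parameter model on which gradient flow learns most targets drawn from a given finite-dimensional distribution. The idea of one monotone parameter guiding a hierarchical refinement of another appears there. His model is not a neural network, and no rate in terms of network size is obtained. Theorem 2.1 concerns ReLU networks, applies to each target in a smoothness ball, and has the optimal rate. It is consistent with the topological obstructions in [5, 18], because the small set of failing initializations may depend on the target.

Designed initializations also let gradient methods emulate general learning algorithms [1, 2, 6]. As in [1, 2], we embed Boolean circuits in the network. Those emulations use networks of size polynomial in the resources of the emulated algorithm, so they do not give super-approximation rates.

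#### Connection to nonparametric regression

Error bounds for networks trained by gradient descent are known in wide or over-parameterized regimes [8, 16, 20]. Theorem 2.3 lies in the opposite regime. Already for $s=1$, it uses roughly the square root of the number of coefficients of a minimax spline estimator.

## 3 Conclusion

This paper shows that the optimal approximation rates of deep and nested ReLU networks are attained by gradient descent from a target-independent initialization. Thus the gain from depth and height survives the requirement of training. Our analysis uses a designed initialization, data on a grid, and exact arithmetic. It remains open whether a commonly used initialization can beat the classical rate $n^{-\beta/d}$.

## A Proof of main theorems

We deduce Theorems 2.1 and 2.3 from an auxiliary theorem, which is proved in Section B.

### A.1 Notations

Fix $L\ge1$ with $2^{J-L}\ge r+1$.

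- A cube of level $l$ is a dyadic cube of side $2^{-l}$. Cubes are half-open, except on the boundary of $[0,1]^d$.
- $\mathcal P$ is the space of polynomials of degree at most $r$ in each variable. $V_l$ consists of the functions that belong to $\mathcal P$ on each cube of level $l$.
- We write $\langle f,g\rangle=\frac1m\sum_{x\in X}f(x)g(x)$, with norm $\|\cdot\|_X$. The corresponding least-squares projection onto $V_L$ is $\Pi$.
- With $J'=J+1+\lceil\beta L\rceil$, let $\xi(x)$ be a point of $2^{-J'}\mathbb Z^d$ nearest to $x$.

For $P\in\mathcal P$ and a cube $Q$ of level at most $L$,
$$\sup_Q|P|^2\le \frac{C}{|X\cap Q|}\sum_{x\in X\cap Q}P(x)^2. \tag{A.1}$$
Indeed, rescale $Q$ to the unit cube. The averages are positive definite forms on $\mathcal P$, and they converge to $\int P^2$ as the grid is refined.

Choose an orthogonal basis of $V_1$, and assign level $0$ to its members. For $1\le l<L$, choose an orthogonal basis of $V_{l+1}\ominus V_l$ by translating a fixed list of at most $C$ functions to each cube of level $l$. Assign level $l$ to these functions. Together they form an orthogonal basis of $V_L$.

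Normalize each basis function $\psi$ to have mean square $1$ on the grid points of its cube. If $\psi$ has level $l$, then $\|\psi\|_X^2=2^{-ld}$, and $|\psi|\le C$ by (A.1). Write $y_\psi=2^{ld}\langle y,\psi\rangle$, so that $\Pi y=\sum_\psi y_\psi\psi$.

On a cube of level $l$, any $f\in\mathcal H^\beta$ is within $C2^{-l\beta}$ of a Taylor polynomial in $\mathcal P$. Orthogonality, (A.1), and the choice of $J'$ therefore give
$$|f_\psi|\le C2^{-l\beta},\qquad |\Pi f(\xi(x))-f(x)|\le C2^{-L\beta}. \tag{A.2}$$

### A.2 Detailed proofs of Theorems 2.1 and 2.3

**Theorem A.1.** *Given $s\ge1$, $\lambda\ge1$, and $\delta\in(0,1)$, put $S=2^{Ld}\log_2(2\lambda)$ and $\ell=\log_2(2m\lambda)$. There exist a set $\Omega$ of measure at most $\delta$ and a training scheme of height $s$ with at most*
$$Cs^2S^{1/(s+1)}+Cs\ell^C \tag{A.3}$$
*parameters and the following property. Suppose that*
$$|y(x)|\le\lambda\ \text{ on }X\cup\{0\},\qquad |y_\psi|\le\lambda2^{-l\beta}\ \text{ for each }\psi\text{ of level }l. \tag{A.4}$$
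*Then, with probability at least $1-\delta$, a run returns a network with*
$$|\phi-(\Pi y)\circ\xi|\le C2^{-L\beta}\ \text{ on }[0,1]^d\setminus\Omega,\qquad|\phi|\le C\lambda\ \text{ on }[0,1]^d.$$
*The fast schedule has at most $C(S^{s/(s+1)}+\ell)(\ell+\log(1/\delta))$ steps.*

In both applications below, $\ell\le C\log S=C(s+1)\log S^{1/(s+1)}$. Hence (A.3) is at most $Cs^CS^{1/(s+1)}$.

*Proof of Theorem 2.1.* Take the least $L$ with $2^{Ld}\ge n^{s+1}$, and $J=L+\lceil\log_2(r+1)\rceil$. By (A.2), the labels satisfy (A.4) with $\lambda=C$. Then $m,S\le Cn^{s+1}$ and $\ell\le Cs\log n\le Cn^s$. Theorem A.1 and (A.2) give all the claims. ∎

*Proof of Theorem 2.3.* Take $L=\lfloor Jd/(2\beta+d)\rfloor$ and $\delta=m^{-2}$. For large $m$, we have $L\ge1$ and $2^{J-L}\ge r+1$.

Write $y=f+\nu$. If $\psi$ has level $l$, then $\nu_\psi$ is Gaussian with variance $2^{ld}/m\le2^{-2l\beta}$. By (A.2) and a union bound, (A.4) holds for $\lambda=C\sqrt{\log m}$ with probability at least $1-m^{-2}$.

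The variable $m\|\Pi\nu\|_X^2$ is chi-squared with $\dim V_L$ degrees of freedom. It is at most $2\dim V_L$ except with probability $e^{-\dim V_L/8}$. For each cube $Q$ of level $L$, the set $\xi^{-1}(Q)$ has measure at most $C2^{-Ld}$. Thus (A.1) gives
$$\|(\Pi\nu)\circ\xi\|_{L^2}^2\le C\|\Pi\nu\|_X^2\le C2^{Ld}/m .$$
By Theorem A.1 and (A.2),
$$\|\phi-f\|_{L^2}^2\le C\big(2^{-2L\beta}+2^{Ld}/m+\delta\lambda^2\big)\le Cm^{-2\beta/(2\beta+d)}.$$
The total failure probability is at most $1/m$ for large $m$. ∎

## B Proof of auxiliary theorem

### B.1 Key ideas of proving Theorem A.1

We first describe the function that the network computes. We then state two propositions, one realizing this function and one analyzing descent in a single weight.

Let $\Lambda$ be the $1$-periodic function with $\Lambda(p)=p$ on $[-\frac14,\frac14]$ and $\Lambda(p)=\frac12-p$ on $[\frac14,\frac34]$. Its set of breakpoints is $\mathcal K=\frac14+\frac12\mathbb Z$.

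**Tables and rows.** The $2^{ld}$ translates of one basis function of level $l$ form a *table*. There are at most $C$ tables of each level. Put
$$\kappa_l=6+\lceil(\beta+1)(L-l)+\log_2\lambda\rceil,\qquad R_l=2^{\kappa_l},\qquad a_l=8\lambda2^{-l\beta},\qquad S_l=2^{ld}\kappa_l .$$
Let $N_l$ be the least power of $2$ that is at least $\min\{S_l^{1/(s+1)},2^{ld}\}$. Split each table, in lexicographic order, into $N_l$ *rows* of $B_l=2^{ld}/N_l$ functions. Each row $i$ receives one weight $z_i$.

Since $S_l\le CS2^{-(L-l)/2}$ and $B_l\kappa_l\le\max\{S_l^{s/(s+1)},\kappa_l\}$, we have
$$\sum_lS_l^{1/(s+1)}\le CsS^{1/(s+1)},\qquad E:=\max_lB_l\kappa_l\le C(S^{s/(s+1)}+\ell). \tag{B.1}$$

**The clock.** Given $\Gamma\in\mathbb N^+$, put $T_e=\Gamma\sum_{i=1}^e4^{-i}$ for $0\le e\le E$. Let $\psi$ be the $j$-th function in row $i$, of level $l$. Its *stage* is $e=j\kappa_l$, and its *phase* is
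$$p_\psi=R_l^jz_i+\omega=2^ez_i+\omega.$$
We call $\psi$ *exposed* at $t$ if $T_{e-1}<t<T_e$ or $t>T_E$. The network will compute
$$\sum_{\psi\text{ exposed at }t}a_{l(\psi)}\,\Lambda(p_\psi)\,\psi(\xi(x)). \tag{B.2}$$

Given $\epsilon\in(0,1)$, call the intervals $[T_e-\frac\epsilon2,T_e+\frac\epsilon2]$ *windows*. Given $H>T_E+2$, define the height of the spike by
$$h(t)=\lambda+1+H\,\sigma\big(H-t-H^3\sigma(t-T_E-\epsilon)\big). \tag{B.3}$$

**Proposition B.1.** *There exist a set $\Omega$ of measure at most $\delta$, disjoint from $X$, and a height-$s$ architecture of size at most (A.3), with parameters $(t,z,\omega+3,u)$, as follows. The parameters $t$ and $z_i$ are weights joining disjoint pairs of ReLU neurons of the outer network, and no two lie in the same affine map. There is a value $u^*$ such that, for $u=u^*$, $t\ge-1$, $\|z\|_\infty\le1$, and $|\omega|\le2$:*

1. *We have $|\phi|\le C\lambda+h(t)$ on $[0,1]^d$. If $t$ is outside the windows, then $\phi$ equals (B.2) off $\Omega$.*
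2. *We have $\phi(0)=h(t)$, and its backpropagated derivatives in $(t,z)$ are those of (B.3).*
3. *Let $x\in X$ and let $t$ be outside the windows. Then backpropagation gives $\partial_t\phi(x)=0$. It gives the $z_i$-derivative of (B.2) if no exposed phase of row $i$ lies in $\mathcal K$.*
4. *For $x\in X$, the quantities $\phi(x)$ and $\partial_z\phi(x)$ are bounded independently of $\epsilon$ and $H$, and $\partial_t\phi(x)$ is bounded independently of $H$.*

*These statements allow a separate value of $\sigma'(0)\in[0,1]$ at each ReLU evaluation.*

For the second proposition, consider one row. Let $R\ge64$ be an even integer, $|b_1|,\dots,|b_B|\le\frac18$, $0<\gamma\le\frac1{16}$, and $0<\mu\le\gamma/R$. Put
$$p_j(z)=R^jz+\omega,\qquad F_j(z)=\tfrac12\big(\Lambda(p_j(z))-b_j\big)^2 .$$
Consider a finite real sequence $(z_k)$. Let $I_1,\dots,I_B,I_*$ be disjoint blocks of consecutive steps, in this order, where $I_*$ is terminal and may be empty. Set $G_k=F_j$ on $I_j$, $G_k=\sum_jF_j$ on $I_*$, and $G_k=0$ otherwise. Call step $k$ *safe* if all phases occurring in $G_k$ are at distance at least $\gamma$ from $\mathcal K$.

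**Proposition B.2.** *Assume the following.*

1. *The numbers $\omega$ and $\pm Rb_j-(R-1)\omega$, $1\le j\le B$, are at distance at least $5\gamma$ from $\mathcal K$.*
2. *On $I_j$, the step sizes satisfy $0<\eta_kR^{2j}\le1$ and $\sum_{k\in I_j}\eta_kR^{2j}\ge\ln(1/\mu)$. On $I_*$, they satisfy $0<2\eta_kR^{2B}\le1$.*
3. *Every safe step satisfies $|z_{k+1}-z_k+\eta_kG_k'(z_k)|\le\Delta_k$, where $\Delta_k\ge0$ and $R^B(|z_0|+\sum_k\Delta_k)\le\mu$.*

*Then all steps are safe, $|z_k|\le\frac12$ for all $k$, and the last iterate satisfies $|\Lambda(p_j)-b_j|\le4/R$ for every $j$. The bound on $z_k$ uses the recursion only for the steps before $k$.*

The two propositions are proved in Sections C and D.

### B.2 Detailed proof of Theorem A.1

**Step 1: Choose the constants.**

Set
$$\gamma=\frac{\delta}{120\dim V_L},\qquad\mu=\frac\gamma{R_0},\qquad\Gamma=1+\lceil\ln(1/\mu)\rceil .$$
Note that $R_0\ge R_l$ for all $l$. For $\psi$ of level $l$, put $b_\psi=y_\psi/a_l\in[-\frac18,\frac18]$.

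Let $\omega$ be uniform on $[0,1]$. Each number in Condition 1 of Proposition B.2 is uniform modulo $1$, so it violates that condition with probability at most $20\gamma$. Over all rows there are at most $3\dim V_L$ such numbers. Condition 1 thus holds for every row with probability at least $1-\delta/2$. We work on this event.

Take the network of Proposition B.1. For $u=u^*$ and $t$ outside the windows, orthogonality gives
$$\mathcal R=\frac{(h(t)-y(0))^2}{2m}+\frac12\sum_{\psi\text{ exposed}}2^{-ld}a_l^2\big(\Lambda(p_\psi)-b_\psi\big)^2+\text{a locally constant term}, \tag{B.4}$$
where $l$ is the level of $\psi$. Define the rates $\rho_t=m/H^3$ and, for a row $i$ of level $l$, $\rho_i=2^{ld}/a_l^2$.

By Proposition B.1, $|\rho_i\partial_{z_i}\mathcal R|\le K$ at $u=u^*$, with $K$ independent of $\epsilon$, $H$, and the labels. Fix $\epsilon$ such that
$$6\epsilon\le4^{-E},\qquad 6E\epsilon(K+1)2^E\le\mu/2. \tag{B.5}$$

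Next, consider the clock speed $v=-\rho_t\partial_t\mathcal R$ at $u=u^*$. The origin contributes $-(h(t)-y(0))h'(t)/H^3$, where $h(t)-y(0)\ge1$. The grid contributes $\mathcal O(H^{-3})$ in the windows and $0$ elsewhere. The argument of the outer ReLU in (B.3) vanishes at a point $t_*\in(T_E+\epsilon,T_E+\epsilon+H^{-2})$. Differentiating (B.3), we obtain, for $t\ge-1$ and large $H$,
$$\begin{aligned}|v-1|&\le\frac{\epsilon}{4T_E}&&\text{if }t<T_E+\epsilon,\\ v&\ge1-\frac{\epsilon}{4T_E}&&\text{if }t<t_*,\\ 0\le v&\le v_{\max}&&\text{always},\end{aligned} \tag{B.6}$$
where $v_{\max}<\infty$ may depend on $H$. Fix such an $H$ with $H^{-2}<\epsilon$.

**Step 2: Rescale the network and define the scheme.**

Let $M$ be large. From now on, $o(1)$ and $\mathcal O(\cdot)$ refer to $M\to\infty$ with all previous choices fixed. They are uniform in the labels, in $\omega$, and in the run.

Multiplying the incoming weights and the bias of a ReLU neuron by $c>0$, and dividing its outgoing weights by $c$, preserves the network function. For each of the weights $t$ and $z_i$, with rate $\rho$, apply this operation with $c=M\sqrt\rho$ to its sending neuron and with $c=1/M$ to its receiving neuron.

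This is a diagonal change of variables $\theta_j=c_j\vartheta_j$, where $\vartheta$ denotes the coordinates of Proposition B.1. For $t$ and the $z_i$ we have $c_j^{-2}=M^4\rho$. No other weight joins a sending neuron to a receiving neuron, so every other coordinate has $c_j^{-2}=\mathcal O(M^2)$.

A gradient step in $\theta$ of size $M^{-4}\eta_k$ changes $\vartheta_j$ by $-M^{-4}c_j^{-2}\eta_k\partial_{\vartheta_j}\mathcal R$. It therefore reads
$$t\leftarrow t-\eta_k\rho_t\partial_t\mathcal R,\qquad z_i\leftarrow z_i-\eta_k\rho_i\partial_{z_i}\mathcal R,\qquad \vartheta_j\leftarrow\vartheta_j-\mathcal O(M^{-2})\,\eta_k\partial_{\vartheta_j}\mathcal R, \tag{B.7}$$
where the last formula applies to all remaining coordinates. Below, $\eta_k$ denotes these normalized step sizes.

The scheme is defined as follows.

- In the coordinates $\vartheta$, the box is given by $\omega\in[0,1]$ and $\|(t,z,u)-(3\epsilon,0,u^*)\|_\infty\le1/M$.
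- In (a) and (c), the normalized steps are at most $M^{-3}\le\epsilon$ and their sum lies in $[T_E,2T_E]$. That is, $\bar\eta=M^{-7}$ and $\tau=M^{-4}T_E$.
- The fast schedule takes $\Gamma$ normalized steps of size $4^{-e}$ for each $e=1,\dots,E$.

The length $\Gamma E$ of the fast schedule satisfies the claimed bound by (B.1).

**Step 3: Reduce to the network with $u=u^*$.**

Consider the compact set given by
$$-1\le t\le1+2T_E(v_{\max}+1),\qquad\|z\|_\infty\le1,\qquad|\omega|\le2,\qquad\|u-u^*\|_\infty\le1.$$
We follow the run until it first leaves this set. The estimates below also apply to the exiting iterate, and they show that no exit occurs.

All sample gradients are bounded on this set. By (B.7), $u_k=u^*+o(1)$ and $\omega_k=\omega+o(1)$. We use the following consequence.

> $(\ast)$ Every backpropagated gradient at $\vartheta_k$ is within $o(1)$ of a backpropagated gradient at some point $\vartheta_k+o(1)$ that has $u=u^*$.

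To prove $(\ast)$, suppose it fails along a sequence $M\to\infty$. Pass to a subsequence on which the points, the labels, and the values of $\sigma'$ at all ReLU evaluations converge. The limit point has $u=u^*$, and the limiting values of $\sigma'$ are admissible there. Backpropagation is continuous in the point, the labels, and these values, which gives a contradiction.

Case (c) reduces to the same situation. Let $w_k$ collect the coordinates $(t,z)$. Write its update as the conditional mean update plus a martingale increment. Let $Z_k$ be the sum of these increments, stopped at the exit. Its second moment is $\mathcal O(\sum\eta_k^2)=\mathcal O(M^{-3})$. By Doob's inequality, $\sup_k|Z_k|\le1/M$ except with probability $\mathcal O(1/M)\le\delta/2$.

On that event, $w_k-Z_k$ follows (B.7) with the full gradient evaluated at a point within $o(1)$ of it. Hence $(\ast)$ applies to this sequence. We analyze it in place of $w_k$, which changes the final parameters by $o(1)$.

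**Step 4: Follow the clock.**

Put $\tau_k=\sum_{i<k}\eta_i\le2T_E$. We have $t_0=3\epsilon+o(1)$. The first line of (B.6), $(\ast)$, and induction give
$$\tau_k+2\epsilon\le t_k\le\tau_k+4\epsilon\qquad\text{if }\tau_k\le T_E-5\epsilon. \tag{B.8}$$
By the second line of (B.6), the lower bound persists until $t_k$ reaches $t_*-o(1)$. By the third line, all later decreases of $t_k$ total $o(1)$, and $t_k$ stays in the interval of Step 3. Since $t_*<T_E+2\epsilon$,
$$t_k\ge t_*-o(1)\quad\text{and}\quad h(t_k)\le\lambda+1+o(1)\qquad\text{if }\tau_k\ge T_E. \tag{B.9}$$

Call step $k$ *regular in stage $e$* if $T_{e-1}\le\tau_k\le T_e-5\epsilon$. Call it *final* if $\tau_k\ge T_E$, and *irregular* otherwise.

By (B.8) and (B.9), at regular and final steps $t_k$ has distance at least $\epsilon/2$ from the windows. At a regular step in stage $e$, exactly the functions of stage $e$ are exposed. At a final step, all functions are exposed.

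The fast schedule has only regular steps. In (a) and (c), the irregular steps have total size at most $6E\epsilon$. In every case, the regular steps in stage $e$ have sizes at most $4^{-e}$, and their total size is at least
$$\Gamma4^{-e}-6\epsilon\ge4^{-e}\ln(1/\mu).$$

**Step 5: Fit the rows and estimate the error.**

Fix a row of level $l$. We apply Proposition B.2 with $R=R_l$, with $I_j$ the regular steps in stage $j\kappa_l$, and with $I_*$ the final steps. Condition 1 holds by Step 1. Condition 2 holds by Step 4 and (B.5), since $R^{2j}=4^{j\kappa_l}$.

For Condition 3, Proposition B.1, (B.4), (B.7), and $(\ast)$ allow $\Delta_k=\eta_k\,o(1)$ at regular and final steps. They allow $\Delta_k=(K+1)\eta_k$ at irregular steps. Since $R^{B_l}\le2^E$ and the initial weight is $o(1)$, Condition 3 follows from (B.5) for large $M$.

Hence all row weights stay in $[-\frac12,\frac12]$, and the run never leaves the compact set. At its end, $|\Lambda(p_\psi)-b_\psi|\le4/R_l+o(1)$ for each $\psi$ of level $l$. By (B.9), every $\psi$ is then exposed.

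By uniform continuity, replacing the final $u$ by $u^*$ changes $\phi$ by $o(1)$ on $[0,1]^d$. At any point, at most $C$ basis functions of each level are nonzero. Therefore, off $\Omega$,
$$|\phi-(\Pi y)\circ\xi|\le C\sum_{l<L}\frac{a_l}{R_l}+o(1)\le C\sum_{l<L}2^{-l\beta-(\beta+1)(L-l)}+o(1)\le C2^{-L\beta}$$
for large $M$. Finally, $|\phi|\le C\lambda$ by Proposition B.1 and (B.9). The total failure probability is at most $\delta$. ∎

## C Proof of Proposition B.1

### C.1 Building blocks for Proposition B.1

Call an evaluation *clean* if none of its ReLUs receives the input $0$. Backpropagation through a clean evaluation gives the true derivative. Below, $A$ denotes a constant exceeding the magnitude of the signal concerned.

**Carrying and gating.** A signal $w$ is carried cleanly through a layer as $\sigma(w+A)-A$. For a bit $b$,
$$bw=\sigma\big(w+A(2b-1)\big)-Ab.$$
This gate is clean, and for $b=0$ it blocks all derivatives coming through $w$.

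**Circuits.** Negation is affine, and $b\wedge b'=2\sigma(b+b'-\frac32)$ is clean. A Boolean circuit of size $g$ is thus realized cleanly with $\mathcal O(g^3)$ parameters, counting zero entries.

**Products.** Given the bits $k_j$ of a nonnegative integer $k$, we form $kw=\sum_j2^j(k_jw)$ by gates. Given the bits $e_j$ of $e$ and a constant $c>0$, we form $c^ew$ by successively applying
$$w\mapsto w+(c^{2^j}-1)(e_jw).$$
Both constructions are clean and have size polynomial in the number of bits.

**Quantization.** Define $\operatorname{step}_\alpha(w)=\sigma(w/\alpha+\frac12)-\sigma(w/\alpha-\frac12)$. For $|w|>\alpha/2$, it is clean and equals $\mathbf 1_{\{w>0\}}$. The bits of the integer nearest to $2^{J'}x_i$ are obtained from the top down by
$$k_j=\operatorname{step}_\alpha\Big(2^{J'}x_i+\tfrac12-2^j-\sum_{j'>j}2^{j'}k_{j'}\Big).$$
We also compute the bit $b_0(x)=1-\operatorname{step}_\alpha(\sum_ix_i-\alpha)$, which detects the origin.

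Let $\Omega$ consist of the points for which $\sum_ix_i\le2\alpha$ or some $2^{J'}x_i$ is within $\alpha$ of $\frac12+\mathbb Z$. For small $\alpha$, it has measure at most $\delta$ and misses $X$. All the bits above are exact and clean off $\Omega$ and at the origin. Moreover, $\xi(x)=x$ on $X$.

**Selection.** Given $I\in\{1,\dots,N\}$, the neuron $\chi_i=\sigma(2-4|I-i+\frac14|)$ cleanly computes $\mathbf 1_{\{I=i\}}$, using $|w|=\sigma(w)+\sigma(-w)$. Put
$$Y_0=2,\qquad Y_i=\sigma(Y_{i-1}+z_i\chi_i).$$
Then $Y_N=2+z_I$. This network is clean for $\|z\|_\infty\le1$, and it has bounded width and depth $\mathcal O(N)$. The parameter $z_i$ is the weight from $\chi_i$ to $Y_i$.

**The triangle wave.** Let $U(w)=2|w|-1$. For $D\ge2$,
$$\Lambda(p)=\tfrac14\,U^{\circ D}\big(2^{2-D}(p-\tfrac14)\big)\qquad\text{if }|p-\tfrac14|\le2^{D-2}.$$
If some copy of $U$ receives the input $0$, then the last copy returns $\pm1$. The evaluation is therefore clean for $p\notin\mathcal K$.

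For $D=k^s$, define $\varrho_1=U^{\circ k}$ and $\varrho_{i+1}=\varrho_i^{\circ k}$. Then $\varrho_i$ has height $i$ and $\mathcal O(ik)$ parameters. The outer network applies $\varrho_{s-1}$ in $k$ consecutive layers, or $U$ itself if $s=1$. The total cost is $\mathcal O(sk)$.

### C.2 Detailed proof of Proposition B.1

We introduce $\omega$ through the neuron $\sigma(\omega+3)$. We introduce $t$ as the weight from the constant neuron $\sigma(1)$ to the neuron $\sigma(2+t)$. The tables are then processed one after another, while $x$, $t$, $\omega$, and a running sum are carried along.

For a table of level $l$, let $\psi$ be the member whose cube contains $\xi(x)$. We proceed as follows.

1. Compute the row number $I$ of $\psi$ by quantization and a circuit, and select $z_I$.
2. Compute the bits of the stage $e$ of $\psi$, and form $p_\psi=2^ez_I+\omega$.
3. Compute $\Lambda(p_\psi)$, using $k=\lceil(B_l\kappa_l+3)^{1/s}\rceil$.
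4. Form $T_e=\frac\Gamma3(1-4^{-e})$ and $T_{e-1}$. Gate $\Lambda(p_\psi)$ by
$$\operatorname{step}_\epsilon(t-T_{e-1})-\operatorname{step}_\epsilon(t-T_e)+\operatorname{step}_\epsilon(t-T_E).$$
Outside the windows, this is the indicator that $\psi$ is exposed.
5. Multiply by $a_l\psi(\xi(x))$ and add the result to the running sum.

For the last operation, note that on each child of its cube, $\psi$ is a polynomial in the integer coordinates of $2^{J'}\xi(x)$ relative to the cube. Its real coefficients depend only on the table and the child. A circuit computes each monomial times the indicator of each child. We multiply the signal by these integers and take the required linear combination.

The bits of $x$ are recomputed whenever they are needed, so the selection and triangle-wave parts have width at most $C$. They cost at most
$$C(N_l+sk)\le Cs\big(S_l^{1/(s+1)}+\ell\big)$$
parameters. All integers involved have at most $C\ell$ bits, so the other parts cost at most $C\ell^C$. Summing over the tables and using (B.1) gives (A.3).

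The sum (B.2) is bounded by $C_1\lambda$ for a constant $C_1$. Clip the running sum to $[-2C_1\lambda,2C_1\lambda]$ and gate it by $1-b_0(x)$. Finally, add
$$\sigma\big(h(t)-A(1-b_0(x))\big),\qquad A>h(-1).$$
This term lies in $[0,h(t)]$, equals $h(t)$ at the origin, and is strictly inactive off $\Omega$. Let $u^*$ collect all the weights and biases specified above other than $t$, $z$, and $\omega+3$, with all unspecified entries equal to $0$.

Statement 1 follows from the construction. At the origin the running sum is blocked, which proves Statement 2.

For $x\in X$ the spike is blocked. If $t$ is outside the windows, then every other evaluation is clean, except possibly a triangle wave at a breakpoint. Such a wave affects the $z_i$-derivative only if it belongs to an exposed function of row $i$. This proves Statement 3.

For Statement 4, clipping bounds $\phi(x)$. The paths with nonzero weights from $z$ to the output involve neither $\epsilon$ nor $H$. The unblocked paths from $t$ do not involve $H$. Each derivative is bounded by the sum, over these paths, of the products of the absolute values of the weights. ∎

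## D Proof of Proposition B.2

We use an elementary fact. Suppose that
$$x_{k+1}-x^*=(1-\alpha_k)(x_k-x^*)+d_k,\qquad0\le\alpha_k\le1.$$
Then $x_k$ is within $\sum_{i<k}|d_i|$ of the point
$$x^*+(x_0-x^*)\prod_{i<k}(1-\alpha_i),$$
which lies between $x_0$ and $x^*$. By Condition 3, the errors in any phase sum to at most $\mu$ as long as the steps are safe.

**The blocks $I_j$.** We show by induction that $p_j$ has distance at least $2\gamma$ from $\mathcal K$ at the start of $I_j$. For $j=1$, this follows from $|p_1-\omega|\le\mu$.

Assume it for $j$. Let $p_j^*$ be the solution of $\Lambda(p)=b_j$ on the linear piece containing this starting value. Its distance from $\mathcal K$ is at least $\frac18$. On this piece,
$$F_j'(z)=R^j\big(p_j(z)-p_j^*\big).$$
Apply the elementary fact to $p_j$, with $\alpha_k=\eta_kR^{2j}$. Step by step, $p_j$ stays at distance at least $2\gamma-\mu\ge\gamma$ from $\mathcal K$, so the whole block is safe. By Condition 2,
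$$|p_j-p_j^*|\le2\mu \tag{D.1}$$
from the end of $I_j$ until the next block starts.

Now $p_j^*$ is congruent to $b_j$ or $\frac12-b_j$ modulo $1$, and $R$ is even. Therefore
$$p_{j+1}=Rp_j-(R-1)\omega$$
is within $2R\mu\le2\gamma$ of $\pm Rb_j-(R-1)\omega+\mathbb Z$. Condition 1 completes the induction.

**The effect on earlier phases.** Define $z^{(j)}$ by $p_j(z^{(j)})=p_j^*$, and put $z^{(0)}=0$. At the start of $I_j$, the iterate is within $2\gamma R^{-j}$ of $z^{(j-1)}$ and within $\frac38R^{-j}$ of $z^{(j)}$. Hence
$$|z^{(j)}-z^{(j-1)}|\le\tfrac12R^{-j}.$$
In particular, $|z_k|\le2/R$ up to the start of $I_*$. After $I_B$ and up to the start of $I_*$, (D.1) gives, for every $j$,
$$|p_j-p_j^*|\le\tfrac12\sum_{i\ge1}R^{-i}+2\mu\le\frac1R. \tag{D.2}$$

**The block $I_*$.** While all phases remain on their linear pieces,
$$\sum_jF_j'(z)=\sum_jR^j\big(p_j(z)-p_j^*\big)=\rho\,(z-\bar z),\qquad\rho=\sum_jR^{2j}\le2R^{2B},$$
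for some $\bar z$. By (D.2), at the start of the block,
$$|z-\bar z|\le R^{-2B}\sum_jR^{j-1}\le2R^{-B-1}.$$
Apply the elementary fact with $\alpha_k=\eta_k\rho\le1$. Each phase moves by at most $2/R+\mu$ during the block. Thus
$$|p_j-p_j^*|\le\frac4R\le\frac1{16}$$
throughout. All phases stay on their linear pieces, every step is safe, and $|z_k|\le\frac12$. Since $|\Lambda(p_j)-b_j|=|p_j-p_j^*|$ on these pieces, the proof is complete. ∎
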